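# On the Worst-Case Efficiency of Profiled Score Estimation for Linear Transformation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The estimating equation estimator of Chen et al. (2002), and the sparse estimator that Zhang et al. (2010) built on its profiled score, are easy to compute but generally inefficient. We ask how much they can lose. The setting has bounded covariates, conditionally independent right censoring, finite follow-up and a known error distribution. In the proportional odds model, we show that both estimators have asymptotic efficiency at least 3/4, whatever the covariate distribution, the regression coefficients and the censoring distribution. The modified partial likelihood estimator has efficiency at least 48/49. Both constants are best possible. We find the sharp constants for the whole logarithmic family, and explicit lower bounds for Box–Cox and inverse Gaussian frailty models. Normal errors admit no such bound. There, along a sequence of heavily censored designs, the efficiency of the estimating equations fitted to the true submodel tends to zero, while one irrelevant covariate makes the efficiency of the sparse estimator tend to one.

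**Key words and phrases:** Asymptotic relative efficiency; Censored survival data; Hardy inequality; Oracle estimator; Proportional odds model

## 1. Introduction

Linear transformation models extend the proportional hazards (PH) model of Cox (1972) to covariate effects that are not constant on the hazard scale. They relate a failure time $T$ to a $d$-dimensional covariate $Z$ through

$$H(T)=-\beta'Z+\varepsilon. \tag{1.1}$$

Here $H$ is an unspecified increasing function, and $\varepsilon$ is independent of $Z$ with known cumulative hazard $\Lambda$. A standard choice is the logarithmic, or gamma frailty, family

$$\Lambda(x)=r^{-1}\log(1+re^x),\qquad r>0. \tag{1.2}$$

It gives the proportional odds (PO) model at $r=1$ and the PH model as $r\to0$.

Chen et al. (2002) estimated $\beta$ and $H$ from martingale equations, in which $H$ is found by a single forward recursion. Zhang et al. (2010) profiled $H$ out of these equations and added an adaptive LASSO penalty to a quadratic form in the profiled score. They showed that the resulting sparse estimator improves on the full-model estimator. They also noted that it remains inefficient, and that better scores may need much more computation.

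In this paper, we ask how large the remaining loss can be. The variance formula of Zhang et al. (2010) prompts a second question, because it still depends on the covariates that the penalty has removed. How much can these discarded covariates contribute, compared with an oracle who fits the estimating equations to the true submodel?

Efficient estimators for (1.1) are available (Murphy et al., 1997; Slud and Vonta, 2005; Zeng and Lin, 2006; Dabrowska, 2007). An intermediate option is the modified partial likelihood of Bagdonavičius and Nikulin (1999), which keeps a forward recursion for $H$; see also Zucker (2005). Dabrowska (2006) derived the asymptotic variance of a large class of such estimators. However, the information bound involves an integral equation that changes with the design, and the comparisons we know of at $\beta\ne0$ are numerical (e.g., Zucker, 2005; Zeng and Lin, 2006).

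The closest exact result concerns $\beta=0$ without censoring, where the log-rank test has Pitman efficiency $(1+2r)/(1+r)^2$ in the family (1.2) (see Harrington and Fleming, 1982). In that case estimating $H$ costs nothing once the covariates are centered. We are not aware of an earlier bound for these estimators that, in the spirit of Hodges and Lehmann (1956), holds uniformly over designs.

We make three contributions:

1. In the family (1.2), the classical null value is the exact worst case of the estimating equations over all coefficients, covariate distributions and censoring distributions.
2. In the same family, the exact worst case of the modified partial likelihood is $1-r^4/(r^2+4r+2)^2$.
3. Discarded covariates can reduce the oracle variance by a factor of at most $4/3$ in the PO model, but by an arbitrarily large factor under normal errors.

Section 2 describes the estimators and states the two efficiency bounds. Section 3 treats the sparse estimator, and Section 4 works out the constants for common models. Section 5 lists what remains open. All theorems are proved in the Appendix.

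## 2. Efficiency Bounds for Linear Transformation Models

### 2.1. Methods

We observe independent copies of $(\tilde T,\delta,Z)$, where $\tilde T=\min(T,C)$ and $\delta=I(T\le C)$. Let $(\beta_0,H_0)$ be the true parameter and put $\eta=\beta_0'Z$. The procedures below are invariant under increasing changes of time. We therefore measure time by $u=H_0(t)$, so that $T=\varepsilon-\eta$. Follow-up ends at $\tau$. Write $N(u)=\delta I(\tilde T\le u)$ and $Y(u)=I(\tilde T\ge u)$.

Let $\lambda=\dot\Lambda$, $f=\lambda e^{-\Lambda}$ and $\psi=\dot\lambda/\lambda$. When these appear as functions of $(Z,u)$, their argument is $\eta+u$. Let $\nu$ be the subdistribution of $(Z,T)$ on $\{\delta=1\}$. For a function $g(Z,u)$, define

$$p(u)=E\{Y(u)\lambda\},\qquad \bar g(u)=\frac{E\{Y(u)\lambda g\}}{p(u)},\qquad \gamma(u)=\exp\Big\{-\int_u^\tau\bar\psi(v)\,dv\Big\}.$$

The estimating equation (EE) estimator solves

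$$\sum_i\int Z_i\,[dN_i-Y_i\,d\Lambda(\beta'Z_i+H)]=0,\qquad \sum_i[dN_i-Y_i\,d\Lambda(\beta'Z_i+H)]=0 .$$

Chen et al. (2002) obtained its asymptotic covariance $\Sigma=A^{-1}V(A^{-1})'$, where

$$A=\int(Z-\mu)Z'\psi\,d\nu,\qquad V=\int(Z-\mu)^{\otimes2}d\nu,\qquad \mu(u)=\frac{\gamma(u)}{p(u)}E\Big\{ZY(u)\frac{\lambda(\eta+\tilde T)}{\gamma(\tilde T)}\Big\}. \tag{2.1}$$

The modified partial likelihood (MPL) estimator substitutes a recursive estimate of $H$, computed for each $\beta$, into the partial likelihood. Define the vector functions

$$h_M(u)=-\frac1{\gamma(u)}\int_{-\infty}^u\gamma\,\overline{\psi Z}\,dv,\qquad k=\psi(Z+h_M)-\overline{\psi(Z+h_M)},$$

$$a_M(u)=\frac{\gamma(u)}{p(u)}\int_u^\tau\frac{p\,\overline{\psi k}}{\gamma}\,dv .$$

Its asymptotic covariance is

$$\Sigma_M=A_M^{-1}V_MA_M^{-1},\qquad A_M=\int k^{\otimes2}d\nu,\qquad V_M=A_M+\int a_M^{\otimes2}d\nu. \tag{2.2}$$

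This is Proposition 2.2 and Example 2.2 of Dabrowska (2006). In her notation, $\Gamma=e^u$, $\dot\Gamma=e^uh_M$, $\dot\ell=\psi Z$, $\ell'=(\psi-1)e^{-u}$ and $\mathcal P(u,v)=e^{v-u}\gamma(u)/\gamma(v)$.

Finally, let $\mathcal H$ be the Lipschitz functions on $(-\infty,\tau]$ that vanish near $-\infty$. Put $Dw=\psi w+\dot w$, where the dot is the derivative in $u$. Perturbing $(\beta,H)$ in the direction $(b,h)$ changes the log hazard at rate $D(b'Z+h)$. The semiparametric information $\mathcal I$ is thus given by

$$b'\mathcal Ib=\inf_{h\in\mathcal H}\int(\psi\,b'Z+Dh)^2\,d\nu; \tag{2.3}$$

see Bickel et al. (1993) and Dabrowska (2007). The efficiency of the EE estimator for a contrast $a'\beta$ is $a'\mathcal I^{-1}a/a'\Sigma a$, and similarly for the other estimators.

Our theorems concern the matrices (2.1)–(2.3). The limit theorems that identify $\Sigma$ and $\Sigma_M$ as asymptotic covariances are quoted from the papers above and are not used in the proofs.

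### 2.2. Asymptotic Properties

We work under the following conditions:

(c1) $Z$ is bounded and has a nonsingular covariance matrix;

(c2) $C$ is independent of $T$ given $Z$, with $-\infty<C\le\tau<\infty$ and $P(C=\tau)>0$;

(c3) $\lambda$ is positive and twice continuously differentiable on $\mathbb R$, $\psi>0$, and $\int_{-\infty}^0\psi^2\lambda\,dx<\infty$.

A *design* is any choice of $d$, $\beta_0$ and the law of $(Z,C)$ satisfying (c1) and (c2). The next condition involves the error distribution only. For $r>0$, it reads:

(H$_r$) There is a finite constant $c\ge\sup\psi$ such that, on $\mathbb R$,

$$(c-\psi)^2\le r\{(c-\psi)(\psi+\lambda)+\dot\psi\}. \tag{2.4}$$

In the family (1.2) we have $\psi=1-r\lambda$ and $\dot\psi=-r\lambda\psi$, so (2.4) holds with $c=1$ and with equality. Set

$$\kappa=\frac{(1+r)^2}{1+2r}.$$

Matrix inequalities are in the positive semidefinite order.

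**THEOREM 1** *(Estimating equations) Under (c1)–(c3) and (H$_r$), the matrices $A$, $V$ and $\mathcal I$ are nonsingular, and*

$$\mathcal I^{-1}\le\Sigma\le\kappa\,\mathcal I^{-1}.$$

*For the error distribution (1.2), no constant smaller than $\kappa$ is valid for all designs.*

*Remark 1:* For the PO model $\kappa=4/3$. The EE estimator therefore has efficiency at least $3/4$ for every contrast, however strong the covariate effects are and however censoring depends on the covariates. Its asymptotic standard errors exceed the efficient ones by less than 15.5%.

**THEOREM 2** *(Modified partial likelihood) Under (c1)–(c3) and (H$_r$), the matrices $A_M$ and $V_M$ are finite and nonsingular, and*

$$\mathcal I^{-1}\le\Sigma_M\le\frac{(1+\kappa)^2}{4\kappa}\,\mathcal I^{-1}.$$

*For the error distribution (1.2), no smaller constant is valid for all designs.*

*Remark 2:* The guaranteed efficiency is $4\kappa/(1+\kappa)^2=1-r^4/(r^2+4r+2)^2$, which is $48/49$ in the PO model. In that model, a fully efficient method can shorten the asymptotic MPL confidence intervals by at most 1.03%. The two worst cases are of different kinds. That of Theorem 1 already occurs with moderate covariate effects. For Theorem 2 we use a linear predictor whose range tends to infinity.

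## 3. Sparse Estimation and the Discarded Covariates

Suppose that exactly the first $q$ components of $\beta_0$ are nonzero, where $1\le q<d$, and partition all matrices accordingly. By Theorem 2 of Zhang et al. (2010), their suitably tuned penalized estimating equation (PEE) estimator of these components has asymptotic covariance

$$\Sigma_P=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}=\{(\Sigma^{-1})_{11}\}^{-1}.$$

The oracle EE estimator, which uses only the first $q$ covariates, has covariance $\Sigma_O=A_{11}^{-1}V_{11}(A_{11}^{-1})'$. The information bound in that submodel is $\mathcal I_{11}^{-1}=(\mathcal I_{11})^{-1}$.

**THEOREM 3** *Assume (c1)–(c3) and (H$_r$).*

- **i.** *For every design, $\mathcal I_{11}^{-1}\le\Sigma_P\le\Sigma_O\le\kappa\,\mathcal I_{11}^{-1}$.*
- **ii.** *For the error distribution (1.2), with suprema taken over designs and $a\ne0$,*

$$\sup\frac{a'\Sigma_Pa}{a'\mathcal I_{11}^{-1}a}=\kappa,\qquad \frac{(2+r)^2}{4(1+r)}\le\sup\frac{a'\Sigma_Oa}{a'\Sigma_Pa}\le\kappa .$$

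*Remark 3:* The inequality $\Sigma_P\le\Sigma_O$ is the familiar benefit of extra, optimally weighted moment conditions (Hansen, 1982). The penalty removes a coefficient but keeps its equation. The new content of part (i) is the ceiling on this benefit.

Condition (H$_r$) requires $\psi$ to be bounded. The next result shows that the ceiling can disappear otherwise.

**THEOREM 4** *Assume (c3), and suppose that $\psi(x)\to\infty$ and $\dot\psi(x)/\psi(x)^2\to0$ as $x\to-\infty$. There is a sequence of designs with $d=3$, $q=2$ and $\beta_0=(1/2,1/2,0)'$, in which $A$, $A_{11}$, $V$ and $\mathcal I$ are nonsingular and, for $a=(1,-1)'$,*

$$\frac{a'\mathcal I_{11}^{-1}a}{a'\Sigma_Oa}\to0,\qquad \frac{a'\mathcal I_{11}^{-1}a}{a'\Sigma_Pa}\to1 .$$

*Remark 4:* Standard normal errors satisfy the assumptions, since $\psi(x)=\lambda(x)-x>0$ and $\dot\psi(x)\to-1$ as $x\to-\infty$. In these designs the discarded covariate is the interaction of a randomized treatment with the length of follow-up. The censoring rate tends to one, so the theorem rules out a uniform guarantee without describing typical data.

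## 4. Examples

We verify (H$_r$) for other common models. Write $\phi=c-\psi$, and let $B$ denote the expression in braces in (2.4), so that the condition is $\phi^2\le rB$.

*Box–Cox family.* Let $\Lambda(x)=\{(1+e^x)^\alpha-1\}/\alpha$ and $y=e^x/(1+e^x)$. Then $\psi=1+(\alpha-1)y$ and $\lambda\ge y$.

For $0<\alpha<1$, take $c=1$. Then $\phi=(1-\alpha)y$ and $B=\phi(\alpha y+\lambda)\ge(1+\alpha)\phi y$, so $r=(1-\alpha)/(1+\alpha)$ works.

For $\alpha>1$, take $c=\alpha$. Then $\phi\le\alpha-1$ and $B\ge\phi$, so $r=\alpha-1$ works.

*Inverse Gaussian frailty with variance $\theta$.* Let $\Lambda(x)=\{(1+2\theta e^x)^{1/2}-1\}/\theta$ and $y=2\theta e^x/(1+2\theta e^x)$. With $c=1$ we get $\phi=y/2$, $\lambda\ge\phi/\theta$ and $B=\phi(\phi+\lambda)$. Hence $r=\theta/(1+\theta)$ works. This is below one for every frailty variance.

More generally, suppose that $\psi$ is positive and bounded, $\dot\psi$ is bounded and $\inf(\psi+\lambda)>0$. Then $B\ge1$ for large $c$, and (H$_r$) holds with $r=c^2$.

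**Table 1.** Efficiency guaranteed over all designs

| Model | $r$ | EE and PEE | MPL | Proved sharp |
|---|---|---|---|---|
| Logarithmic | 1/2 | 8/9 | 288/289 | yes |
| Proportional odds | 1 | 3/4 | 48/49 | yes |
| Logarithmic | 2 | 5/9 | 45/49 | yes |
| Box–Cox, $\alpha=1/2$ | 1/3 | 15/16 | 960/961 | no |
| Box–Cox, $\alpha=2$ | 1 | 3/4 | 48/49 | no |
| Inverse Gaussian, any $\theta$ | 1 | 3/4 | 48/49 | no |

## 5. Discussion

The cost of the simple estimating equations can be bounded before any data are seen, by checking one inequality for the error hazard. In the PO model they lose at most a quarter of the information, and the modified partial likelihood loses at most one part in 49.

This bears on the suggestion of Zhang et al. (2010) to build the penalized loss from a better score. Theorem 2 gives

$$\{(\Sigma_M^{-1})_{11}\}^{-1}\le\frac{(1+\kappa)^2}{4\kappa}\,\mathcal I_{11}^{-1}.$$

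The left side is the covariance obtained when the one-step penalized criterion (Wang and Leng, 2007; Zhang et al., 2010) is centered at the MPL estimator and weighted by a consistent estimate of $\Sigma_M^{-1}$. In the PO model, little is left to gain by solving the integral equation for the efficient score.

We have not found the exact largest gain from discarded covariates in the PO model; Theorem 3 places it between $9/8$ and $4/3$. The constants outside the logarithmic family may be improvable. The matrix bounds do not depend on $d$, but we make no claim about limit distributions when $d$ grows with $n$, or when the error distribution is estimated.

## APPENDIX. PROOFS OF THEOREMS

Norms and inner products refer to $L_2(\nu)$. By (c2),

$$\int g\,d\nu=E\int_{-\infty}^{\tilde T}g\lambda\,du=E\int_{-\infty}^{C}gf\,du. \tag{A.1}$$

Let $P_{\mathcal F}$ denote the orthogonal projection onto a closed subspace $\mathcal F$. Let $\mathcal B$ be the subspace of functions of $u$ alone, so that $P_{\mathcal B}g=\bar g$. The bounded functions of $u$ that vanish near $-\infty$ form a dense subset $\mathcal B_0$ of $\mathcal B$. Let $\mathcal N$ be the closure of $D\mathcal H$. For $b\in\mathbb R^d$, put

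$$t_b=b'(Z-\mu),\qquad e_b=(1-P_{\mathcal N})(\psi\,b'Z),\qquad \mathcal E=\{t_b:b\in\mathbb R^d\}.$$

By (2.3), $b'\mathcal Ib=\|e_b\|^2$. The functions $p$, $1/p$, $\bar\psi$, $\gamma$ and $1/\gamma$ are bounded on compact subsets of $(-\infty,\tau]$.

**LEMMA 1:** *Under (c1)–(c3),*

- *(i) $P_{\mathcal B}D\mathcal H=\mathcal B_0$;*
- *(ii) $b'Z\in\mathcal B$ only if $b=0$;*
- *(iii) $\mu$ is bounded, $\mathcal E\perp\mathcal N$, $V$ is nonsingular, and*

$$b'A'V^{-1}Ab=\|P_{\mathcal E}e_b\|^2. \tag{A.2}$$

*Proof.* (i) We have $\overline{Dh}=\gamma^{-1}\,d(\gamma h)/du\in\mathcal B_0$. This equals a given $a\in\mathcal B_0$ when $h=\gamma^{-1}\int_{-\infty}^u\gamma a\,dv$, which belongs to $\mathcal H$.

(ii) Suppose $b'Z\in\mathcal B$. By (A.1), for almost every $u$, the variable $b'Z$ is almost surely constant on $\{C\ge u\}$. Letting $u\to-\infty$ shows that $b'Z$ is constant, so $b=0$ by (c1).

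(iii) For bounded $g=g(Z)$, define $\mu_g$ as in (2.1) with $g$ in place of $Z$. Let $h\in\mathcal H$. Since $\lambda Dh=\partial_u(\lambda h)$, equation (A.1) gives

$$\langle g,Dh\rangle=E\{g\lambda(\eta+\tilde T)h(\tilde T)\}.$$

By Fubini's theorem,

$$\int\mu_g\,Dh\,d\nu=\int\frac{\mu_gp}{\gamma}\,d(\gamma h)=E\Big\{g\frac{\lambda(\eta+\tilde T)}{\gamma(\tilde T)}\int_{-\infty}^{\tilde T}d(\gamma h)\Big\}=\langle g,Dh\rangle .$$

Taking $g\equiv1$ and using (i) gives $\mu_g=1$ almost everywhere for this $g$. Thus $\mu(u)$ is a weighted average of $Z$ and is bounded. The same identity then gives $\mathcal E\perp\mathcal N$.

Write $t_j,e_j$ for $t_b,e_b$ when $b$ is the $j$th coordinate vector. The matrix $V$ is the Gram matrix of $t_1,\ldots,t_d$, which are linearly independent by (ii). Finally, $(Ab)_j=\langle t_j,\psi b'Z\rangle=\langle t_j,e_b\rangle$, which yields (A.2). ∎

The next lemma is the main step. It is a Hardy-type inequality. For the family (1.2) without censoring it is an identity, equivalent to the isometry between density scores and hazard scores of Ritov and Wellner (1988) and Efron and Johnstone (1990).

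Put $\rho=r/(1+r)$, so that $1-\rho^2=1/\kappa$. The constant $c$ in (H$_r$) is positive. For bounded $g(Z,u)$, define

$$Sg=Dw,\qquad w(Z,u)=\int_{-\infty}^ue^{-c(u-v)}g(Z,v)\,dv .$$

Thus $w$ is the unique bounded solution of $cw+\dot w=g$.

**LEMMA 2:** *Under (c1)–(c3) and (H$_r$), the map $S$ extends to a bounded operator on $L_2(\nu)$, and*

$$\|Sg-(1-\rho)g\|\le\rho\|Sg\|,\qquad \frac{\|g\|}{1+2r}\le\|Sg\|\le\|g\|. \tag{A.3}$$

*Moreover, $\mathcal N=S\mathcal B$. For every closed subspace $\mathcal F$ and every $g\in\mathcal F$,*

$$\|P_{\mathcal F}Sg\|^2\ge\kappa^{-1}\|Sg\|^2. \tag{A.4}$$

*The inequalities (A.3) also hold when $C=\infty$, for any law of $Z$.*

*Proof.* Let $g$ be bounded and put $\phi=c-\psi\ge0$. Then $g=Dw+\phi w$, and so

$$Sg-(1-\rho)g=\rho\,(Dw-\phi w/r).$$

The first inequality in (A.3) is therefore equivalent to

$$\|\phi w\|^2\le2r\langle\phi w,Dw\rangle. \tag{A.5}$$

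Using $\dot f=(\psi-\lambda)f$ and then (2.4), we obtain

$$2f\phi w\,Dw=\partial_u(f\phi w^2)+\{\phi(\psi+\lambda)+\dot\psi\}fw^2\ \ge\ \partial_u(f\phi w^2)+r^{-1}f\phi^2w^2 .$$

Fix $(Z,C)$ and integrate over $[v,C]$. The boundary term at $C$ is nonnegative. Let $v\to-\infty$ along a sequence on which $f\to0$. Since $\phi$, $w$ and $Dw$ are bounded, this gives

$$2\int_{-\infty}^Cf\phi w\,Dw\,du\ge r^{-1}\int_{-\infty}^Cf\phi^2w^2\,du .$$

The case $C=\infty$ follows by a further limit. Taking expectations proves (A.5).

The triangle inequality now gives $(1-\rho)\|Sg\|\le(1-\rho)\|g\|\le(1+\rho)\|Sg\|$, which is the second part of (A.3). Both parts extend to $L_2(\nu)$ by density.

The map $h\mapsto ch+\dot h$ takes $\mathcal H$ onto $\mathcal B_0$, so $D\mathcal H=S\mathcal B_0$. As $S$ is bounded above and below, $\mathcal N=S\mathcal B$. Finally, if $g\in\mathcal F$, then the distance from $Sg$ to $\mathcal F$ is at most $\rho\|Sg\|$. This is (A.4). ∎

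Several claims rest on the following design. Let $Z_0$, $\xi$ and $W$ be independent. Take $Z_0$ uniform on $\{0,1\}$, $\xi$ uniform on $\{-1,1\}$, and $P(W=j)=\pi_j>0$ for $j=1,2$, with $\pi_1+\pi_2=1$. For $x_1<x_2=\tau$, set

$$Z=(Z_0+\xi,\ Z_0-\xi,\ \xi I(W=1))',\qquad\beta_0=(\tfrac12,\tfrac12,0)',\qquad C=x_W-Z_0. \tag{A.6}$$

Then $\eta=Z_0$, and (c1) and (c2) hold. Put $m_l(x)=\int_{-\infty}^x\psi^lf$ for $l=0,1,2$.

**LEMMA 3:** *Under (c3), the design (A.6) has nonsingular $A$, $A_{11}$, $V$ and $\mathcal I$. For $a=(1,-1)'$,*

$$\frac1{a'\Sigma_Oa}=\frac{\{\sum_j\pi_jm_1(x_j)\}^2}{\sum_j\pi_jm_0(x_j)},\qquad \frac1{a'\Sigma_Pa}=\sum_j\pi_j\frac{m_1(x_j)^2}{m_0(x_j)},\qquad \frac1{a'\mathcal I_{11}^{-1}a}=\sum_j\pi_jm_2(x_j).$$

*Proof.* The reflection $\xi\mapsto-\xi$ preserves $\nu$ and fixes every element of $\mathcal B$ and $\mathcal N$. Functions odd in $\xi$ are therefore orthogonal to both spaces. Also $\mu_g=0$ for odd $g(Z)$.

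Put $\xi_j=\xi I(W=j)$, so that $\int\psi^l\xi_j^2\,d\nu=\pi_jm_l(x_j)$. In the covariate basis $(Z_0,\xi_1,\xi_2)$, the matrix $A$ is diagonal, with entries

$$\int(1-\mu_{Z_0})Z_0\psi\,d\nu,\qquad\pi_1m_1(x_1),\qquad\pi_2m_1(x_2).$$

These are positive, because $\psi>0$ and $1-\mu_{Z_0}=\mu_{1-Z_0}>0$. The same argument applies to $A_{11}$ in the basis $(Z_0,\xi)$. Lemma 1 then shows that $V$ and $\mathcal I$ are nonsingular.

For $b=(b_1,b_2,0)'$ we have $b'Z=(b_1+b_2)Z_0+(b_1-b_2)\xi$. By parity and (A.2), the forms $\Sigma_O^{-1}$, $\Sigma_P^{-1}$ and $\mathcal I_{11}$ are diagonal in the coordinates $(b_1+b_2,\,b_1-b_2)$. Their second diagonal entries are the squared norms of the projections of $\psi\xi$ onto $\mathrm{span}(\xi)$, $\mathrm{span}(\xi_1,\xi_2)$ and $L_2(\nu)$, respectively. These are the stated expressions. ∎

For the family (1.2), $\psi=e^{-r\Lambda}$ and $e^{-\Lambda(\varepsilon)}$ is uniform on $(0,1)$. Hence

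$$m_l(x)=\frac{1-e^{-(1+lr)\Lambda(x)}}{1+lr},\qquad E\psi(\varepsilon)^l=\frac1{1+lr}. \tag{A.7}$$

**Proof of Theorem 1.** Note that $S(c\,b'Z)=\psi\,b'Z$. If $e_b=0$, then $S(c\,b'Z)\in S\mathcal B$. Since $S$ is injective, $b'Z\in\mathcal B$, and so $b=0$. Thus $\mathcal I$ is nonsingular.

Now let $s=S(c\,t_b)=\psi\,b'Z-cS(b'\mu)$. It differs from $e_b$ by an element of $\mathcal N$. Hence $\|s\|\ge\|e_b\|$, and $P_{\mathcal E}s=P_{\mathcal E}e_b$ because $\mathcal E\perp\mathcal N$. Applying (A.4) with $\mathcal F=\mathcal E$ gives

$$\|e_b\|^2\ge\|P_{\mathcal E}e_b\|^2=\|P_{\mathcal E}s\|^2\ge\kappa^{-1}\|s\|^2\ge\kappa^{-1}\|e_b\|^2. \tag{A.8}$$

By (A.2), $\mathcal I\ge A'V^{-1}A\ge\kappa^{-1}\mathcal I$. So $A$ is nonsingular, and inversion gives the bounds.

For sharpness, delete the third covariate from (A.6). The resulting design has EE covariance $\Sigma_O$ and information $\mathcal I_{11}$. Let $x_1,x_2\to\infty$. By Lemma 3 and (A.7), $a'\Sigma_Oa\to(1+r)^2$ and $a'\mathcal I_{11}^{-1}a\to1+2r$. ∎

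**Proof of Theorem 2.** *The bound.* By (A.4) with $\mathcal F=\mathcal B$, the map $P_{\mathcal B}:\mathcal N\to\mathcal B$ is bounded below by $\kappa^{-1/2}$. Its range is dense by Lemma 1(i), so it is onto. Consequently there is an operator $\Delta:\mathcal B\to\mathcal B^\perp$ with $\|\Delta\|^2\le\kappa-1$ such that

$$\mathcal N=\{a+\Delta a:a\in\mathcal B\},\qquad\mathcal N^\perp=\{y-\Delta^*y:y\in\mathcal B^\perp\}.$$

Since $\langle a,a+\Delta a\rangle=\|a\|^2$, we have both

$$\|g\|\le\sqrt\kappa\,\|P_{\mathcal B}g\|\quad(g\in\mathcal N),\qquad \|a\|\le\sqrt\kappa\,\|P_{\mathcal N}a\|\quad(a\in\mathcal B). \tag{A.9}$$

Put $k_b=b'k\in\mathcal B^\perp$. Because $\psi>0$ and $\dot\gamma=\bar\psi\gamma$, the function $h_M$ is bounded. So is $\dot h_M=-\overline{\psi(Z+h_M)}$. Therefore

$$k_b=\psi\,b'Z+S\{b'(ch_M+\dot h_M)\}\in\psi\,b'Z+\mathcal N .$$

For $h\in\mathcal H$, Fubini's theorem gives

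$$\int b'a_M\,Dh\,d\nu=\int p\,\overline{\psi k_b}\,h\,du=\langle k_b,Dh\rangle=\langle\Delta^*k_b,Dh\rangle .$$

By Lemma 1(i), $b'a_M=\Delta^*k_b$. In particular $V_M$ is finite.

Let $K=1+\Delta\Delta^*$ on $\mathcal B^\perp$, so that $1\le K\le\kappa$. With $y=K^{-1}k_b$, we can write

$$k_b=(y-\Delta^*y)+(\Delta^*y+\Delta\Delta^*y).$$

The first term lies in $\mathcal N^\perp$ and the second in $\mathcal N$. Thus $e_b=y-\Delta^*y$, and

$$b'A_Mb=\|k_b\|^2,\qquad b'V_Mb=\langle k_b,Kk_b\rangle,\qquad b'\mathcal Ib=\langle k_b,K^{-1}k_b\rangle .$$

It follows that $V_M\ge A_M\ge\mathcal I>0$.

We finish with the usual argument for the matrix Kantorovich inequality (Marshall and Olkin, 1990). Since $K+\kappa K^{-1}\le1+\kappa$, we have $V_M\le(1+\kappa)A_M-\kappa\mathcal I$. Change coordinates so that $A_M$ is the identity. Apply the scalar inequality

$$1+\kappa-\kappa x\le\frac{(1+\kappa)^2}{4\kappa x},\qquad x>0,$$

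to the eigenvalues of $\mathcal I$. This gives the upper bound on $\Sigma_M$.

For the lower bound, put $\ell_b=k_b-\Delta^*k_b\in\mathcal N^\perp$. Then $(V_M)_{ij}=\langle\ell_i,\ell_j\rangle$ and $(A_M)_{ij}=\langle\ell_i,e_j\rangle$. As in (A.2), $b'\Sigma_M^{-1}b$ is the squared norm of a projection of $e_b$, so it is at most $b'\mathcal Ib$.

*Sharpness, step 1: two moments.* Assume (1.2), with $c=1$. Expectations in this step are over $x\sim f$. Let

$$g_0(x)=1+(x-m)\psi(x),$$

where $m$ is chosen so that $E(g_0\psi)=0$, that is, $E\{(x-m)\psi^2\}=-E\psi$. Multiply the identity

$$r\,\frac{d}{dx}(\psi f)=\{(1+2r)\psi^2-(1+r)\psi\}f$$

by $x-m$ and integrate by parts. This gives $E\{(x-m)\psi\}=-E\psi$. Hence $Eg_0=1-E\psi=rE\psi$.

Under the density $\psi^2f/E\psi^2$, the variable $\psi$ is Beta$(2+1/r,1)$. Also $x+\log r=\log\{(1-\psi)/\psi\}$. The variance of $x$ under this density is therefore a sum of two trigamma values,

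$$\sum_{j\ge1}j^{-2}+\sum_{j\ge2}(j+1/r)^{-2}<2+r .$$

Expanding $Eg_0^2$ and using (A.7), we obtain

$$Eg_0^2<1-\frac1{(1+r)^2}+\frac{2+r}{1+2r}\le1+\kappa .$$

The last step holds because $(2+r)/(1+2r)-\kappa\le(1-r)/(1+2r)\le(1+r)^{-2}$. We may thus fix $\sigma>0$ with

$$Eg_0^2+\sigma^2E\psi^2=1+\kappa. \tag{A.10}$$

*Step 2: the designs.* Let $\eta$ be uniform on $[-L,L]$ and let $\xi$ be an independent random sign. Take

$$Z=(\eta,\ |\eta|+\sigma\xi)',\qquad\beta_0=(1,0)',\qquad C=\tau=2L,$$

and let $L\to\infty$. Write $x=\eta+u$. The measure $\nu$ is the restriction to $\{u\le\tau\}$ of the uncensored law $\nu_0$, under which $x\sim f$ is independent of $(\eta,\xi)$. Note that $\{u>\tau\}\subset\{x>L\}$.

Put $\zeta_1=1$ and $\zeta_2=\mathrm{sign}(\eta)$. We write $\simeq$ when the norm of a difference tends to zero. We claim that, for fixed $\varphi\in L_2(f)$ and $j=1,2$,

$$P_{\mathcal B}\{\zeta_j\varphi(x)\}\simeq\zeta_jE\varphi, \tag{A.11}$$

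$$P_{\mathcal N}\{\zeta_j\varphi(x)\}\simeq0\quad\text{if }E(\varphi\psi)=0. \tag{A.12}$$

For (A.11), it suffices by density to take $\varphi$ bounded. Given $u$, the variable $x$ has density proportional to $f(x)I(|x-u|\le L)$. Uniformly over $\sqrt L\le|u|\le L-\sqrt L$, this density tends to $f$ in total variation, and $\zeta_2=-\mathrm{sign}(u)$ with conditional probability tending to one. That range of $u$ has probability tending to one, which proves (A.11).

For (A.12), let $S_0$ be the operator $S$ on $L_2(f)$, that is, with $\eta=0$ and no censoring. It is bounded by Lemma 2, and $S_01=\psi$. On $L_2(\nu_0)$, the operator $S$ acts as $S_0$ in the variable $x$ for each fixed $Z$.

Take a bounded $a\in\mathcal B$ with $\|a\|\le1$, extended by zero beyond $\tau$. By (A.3) for $\nu_0$, uniformly in $a$,

$$\langle\zeta_j\varphi,Sa\rangle=\langle\zeta_j\varphi,Sa\rangle_{\nu_0}+o(1)=\langle\zeta_jS_0^*\varphi,a\rangle+o(1).$$

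Now $E(S_0^*\varphi)=E(\varphi\psi)=0$. By (A.11), the right side tends to zero uniformly in $a$. Since $\mathcal N=S\mathcal B$ and $\|a\|\le(1+2r)\|Sa\|$, this proves (A.12).

*Step 3: the limits.* If $h(u)$ is Lipschitz, then $Dh\in\mathcal N$. For bounded $h$ this follows from $Dh=S(h+\dot h)$. The general case follows by truncating $h$ and using dominated convergence.

We have $D(\eta+u-m)=g_0$ and $D1=\psi$. With $h_0(u)=-\max\{-1,\min(1,u)\}$, we also have

$$D(|\eta|-|u-m|)\simeq\zeta_2g_0,\qquad Dh_0\simeq\zeta_2\psi,\qquad h_0\simeq\zeta_2 .$$

Indeed, in each relation the two sides agree when $|\eta|>|x|+|m|+1$, and both are bounded in absolute value by $2+|x-m|$. Finally, $\xi\psi$ is orthogonal to $\mathcal B$ and $\mathcal N$.

Put $\sigma_1=0$, $\sigma_2=\sigma$ and $\alpha_0=rE\psi^2/E\psi$. Then

$$\begin{aligned}e_j&\simeq\zeta_jg_0+\sigma_j\xi\psi,\\ k_j&\simeq\zeta_j(g_0-r\psi)+\sigma_j\xi\psi,\\ \ell_j&\simeq\zeta_j(g_0-r\psi+\alpha_0)+\sigma_j\xi\psi .\end{aligned}$$

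To verify these, note that the first two right sides lie within $o(1)$ of $\psi Z_j+\mathcal N$. The first is asymptotically orthogonal to $\mathcal N$ by (A.12), so it approximates $e_j$. The second is asymptotically orthogonal to $\mathcal B$ by (A.11), so it approximates $k_j$ by (A.9). The third lies within $o(1)$ of $k_j+\mathcal B$ and is asymptotically orthogonal to $\mathcal N$ by (A.12), so it approximates $\ell_j$ by (A.9).

By symmetry, the off-diagonal entries of $\mathcal I$, $A_M$ and $V_M$ tend to zero. The diagonal entries have positive limits. By (A.7), $r^2E\psi^2=\kappa-1$ and $\alpha_0^2=\kappa(\kappa-1)$. Together with (A.10), this gives

$$\|e_2\|^2\to1+\kappa,\qquad\|k_2\|^2\to2\kappa,\qquad\|\ell_2\|^2\to\kappa(1+\kappa).$$

Therefore $(\Sigma_M)_{22}/(\mathcal I^{-1})_{22}\to(1+\kappa)^2/(4\kappa)$. ∎

**Proof of Theorem 3.** Let $\mathcal E_1=\mathrm{span}(t_1,\ldots,t_q)$, and let $b=(v',0')'$ with $v\in\mathbb R^q$. Since $t_b\in\mathcal E_1$, the chain (A.8) holds with $\mathcal E_1$ in place of $\mathcal E$. As in the proof of Theorem 1, $A_{11}$ is nonsingular and

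$$v'\Sigma_O^{-1}v=\|P_{\mathcal E_1}e_b\|^2,\qquad v'\Sigma_P^{-1}v=\|P_{\mathcal E}e_b\|^2,\qquad v'\mathcal I_{11}v=\|e_b\|^2 .$$

Part (i) follows because $\mathcal E_1\subset\mathcal E$.

For part (ii), the upper bounds come from part (i). For the lower bounds, use the design (A.6). If $x_1,x_2\to\infty$, then Lemma 3 and (A.7) give $a'\Sigma_Pa/a'\mathcal I_{11}^{-1}a\to\kappa$.

Next, put $y_j=m_1(x_j)/m_0(x_j)$, and let $\omega_j\propto\pi_jm_0(x_j)$ sum to one. Lemma 3 gives

$$\frac{a'\Sigma_Oa}{a'\Sigma_Pa}=\frac{\sum_j\omega_jy_j^2}{(\sum_j\omega_jy_j)^2}.$$

Choose $\pi_1$ so that $\omega_1=1/(2+r)$, and let $x_1\to-\infty$ and $x_2\to\infty$. Then $y_1\to1$ and $y_2\to1/(1+r)$, and the ratio tends to $(2+r)^2/\{4(1+r)\}$. ∎

**Proof of Theorem 4.** For $l=0,1,2$, as $x\to-\infty$,

$$\frac d{dx}(\psi^{l-1}\lambda)=\psi^l\lambda\{1+(l-1)\dot\psi/\psi^2\}\sim\psi^lf .$$

The logarithmic derivative of $\psi^{l-1}\lambda$ tends to $+\infty$, so this function tends to zero. Integrating gives $m_l(x)\sim\psi(x)^{l-1}\lambda(x)$.

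In (A.6), let $x_1<x_2\to-\infty$ with $\psi(x_1)/\psi(x_2)\to\infty$. Choose the probabilities so that $\pi_1m_1(x_1)=\pi_2m_1(x_2)$. By Lemma 3,

$$\frac{a'\mathcal I_{11}^{-1}a}{a'\Sigma_Oa}\le\frac{4\,\pi_1m_1(x_1)\,\pi_2m_1(x_2)}{\pi_1m_2(x_1)\,\pi_2m_0(x_2)}\sim\frac{4\psi(x_2)}{\psi(x_1)}\to0,$$

whereas

$$1\ge\frac{a'\mathcal I_{11}^{-1}a}{a'\Sigma_Pa}\ge\min_j\frac{m_1(x_j)^2}{m_0(x_j)m_2(x_j)}\to1 .$$

This completes the proof. ∎
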